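# On the Price of Conditioning in Adversarially Robust Federated Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Honest clients in federated learning (FL) may follow different regression functions, and adversarial clients can hide among them. For nonlinear regression, Toso, Anderson, Gupta and Pinot showed that robust gradient descent reaches recovery error $O((1+\kappa\chi)\Gamma)$. Here $\Gamma$ is the heterogeneity of the honest functions, $\kappa$ is the robustness coefficient of the aggregator, and $\chi$ is the squared Jacobian bound divided by the Polyak–Łojasiewicz (PL) constant. We determine how much of the factor $\chi$ can be removed. With $f\le n/3$ adversaries among $n$ clients, the optimal error after $T$ rounds is
$$\Theta\Big(\Big(1+\frac fn\cdot\frac{\chi}{\log T}\Big)\Gamma\Big)$$
for every $T$ between a polynomial in the problem parameters and $e^{\Omega(f)}$. The adversarial bias can therefore be reduced *by a factor $\log T$ and no more*. The lower bound holds for every server, even with exact gradients, and the upper bound uses random committees of clients. We also prove an NP-hardness counterpart and lower bounds for time-varying adversaries.

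## 1. Introduction

In adversarially robust FL, a server fits one model to the data of $n$ clients, of whom $f$ may send arbitrary messages. When the honest clients disagree, an unusual message may be either an attack or useful information. The resulting error persists however many samples the clients have.

Toso et al. [1] express this error through the data-generating model. In their nonlinear setting, the model has Jacobian bounded by $\bar J$, the honest-average loss is $\mu'$-PL, and the honest regression functions have mean squared pairwise distance at most $\Gamma$. After a sample burn-in, gradient descent with an $(f,\kappa)$-robust aggregator has recovery error of order
$$(1+\kappa\chi)\,\Gamma,\qquad \chi:=\bar J^2/\mu',$$
plus terms that vanish with more rounds and samples. For $f\le n/3$, one can take $\kappa=O(f/n)$ [2].

The factor $\chi$ can be arbitrarily large. Yet a model with error at most $\Gamma$ always exists, and gradient descent reaches error $O(\Gamma)$ when there are no adversaries. Known lower bounds [3–7] do not decide whether $\chi$ is needed in this setting. We show that it is statistically unnecessary, but that removing it takes exponentially many rounds.

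**Informal result.** For every $1\le f<n/2$, every batch size, and $\mathrm{poly}\le T\le e^{\Omega(f)}$,
$$\text{optimal recovery error}\ \asymp\ \underbrace{\frac{n-f}{n-2f}\,\Gamma}_{\text{statistical}}\ +\ \underbrace{\frac fn\cdot\frac{\chi}{\log T}\,\Gamma}_{\text{computational}}.$$

### 1.1 Contributions

- We construct instances that satisfy every nonlinear-regression assumption of [1] and force error $\Omega(f\chi\Gamma/(n\log T))$ on every server (Theorem 1).
- We match this bound using the same client messages as [1], which improves their limiting error by a factor $\log T$ in the adversarial term (Theorem 2 and Corollary 1).
- We extend the obstruction to scalar outputs and to servers that hold all the data (Propositions 1 and 2). For time-varying adversaries, we show that the logarithmic gain disappears and that a burn-in of order $\chi$ is necessary up to a logarithm when $f/n$ is constant (Theorem 3).

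### 1.2 Notation

The symbol $\|\cdot\|$ is the Euclidean or operator norm. For a function of the covariates, $\|h\|_X^2:=\mathbb E\|h(X)\|^2$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We write
$$m:=n-f,\qquad \alpha:=\frac fn,\qquad \rho:=\frac{n-f}{n-2f}.$$

## 2. Problem Formulation

We use the nonlinear model of [1, Section 4].

**Clients and adversaries.** An unknown set $\mathcal H\subset[n]$ of $m$ clients is honest. The other $f$ clients are adversarial, where $1\le f<n/2$.

**Data and samples.** In each round, honest client $i$ receives $\tau\ge1$ new independent samples
$$Y=h_{\theta_i^\star}(X)+V\in\mathbb R^q.$$
The model $h_\theta(x)$ is continuously differentiable in $\theta\in\mathbb R^p$, with Jacobian $J_\theta(x)\in\mathbb R^{p\times q}$. The covariates are bounded and have the same law at all honest clients. Put $h_i:=h_{\theta_i^\star}$ and $\bar h:=\frac1m\sum_{i\in\mathcal H}h_i$.

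**Losses.** Let $L_i(\theta):=\mathbb E\|Y-h_\theta(X)\|^2$ at client $i$, and let $L_{\mathcal H}$ be the honest average. The recovery error and the heterogeneity are
$$\mathcal R(\theta):=\frac1m\sum_{i\in\mathcal H}\|h_\theta-h_i\|_X^2,\qquad \Gamma_{\sf nonlin}:=\frac1{m^2}\sum_{i,j\in\mathcal H}\|h_i-h_j\|_X^2 .$$

**Assumption 1.** Given $X$, the noise $V$ is centered and $\sigma^2$-sub-Gaussian.

**Assumption 2.** $\|J_\theta(x)\|\le\bar J$ everywhere.

**Assumption 3.** Each residual $\|h_\theta(X)-h_i(X)\|$ has sub-Gaussian norm at most $C_2\|h_\theta-h_i\|_X$.

**Assumption 4.** $L_{\mathcal H}$ is $L'$-smooth, and $\|\nabla L_{\mathcal H}\|^2\ge2\mu'(L_{\mathcal H}-\inf L_{\mathcal H})$ on $\mathbb R^p$.

The functions $L_{\mathcal H}$ and $\mathcal R$ differ by a constant, and
$$\mathcal R(\theta)=\|h_\theta-\bar h\|_X^2+\tfrac12\Gamma_{\sf nonlin},\qquad \frac1m\sum_{i\in\mathcal H}\|h_i-\bar h\|_X^2=\tfrac12\Gamma_{\sf nonlin}.\tag{1}$$
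Averaging over $\theta=\theta_i^\star$ gives $\inf\mathcal R\le\Gamma_{\sf nonlin}$.

**Problem class.** Let $C_0$ be a sufficiently large absolute constant. Fix parameters with $\chi\ge C_0$, $C_2\ge C_0$ and $L'\ge2\bar J^2$. These conditions can always be met by weakening the constants in the assumptions. Fix also $\Gamma>0$ and an integer $\Lambda\ge\max\{L'/\mu',\rho\}$, so that $\Lambda\ge2\chi$.

The class $\mathcal P$ consists of all instances, in any dimensions, that satisfy Assumptions 1–4 and
$$\Gamma_{\sf nonlin}\le\Gamma,\qquad \mathcal R(0)\le\Lambda\Gamma,\qquad q\sigma^2\le\Lambda\Gamma .$$

### 2.1 Adversarially Robust FL

In each round, the server broadcasts a point $\theta$. Honest client $i$ returns the gradient $a_i$ of its fresh-batch squared loss at $\theta$, and the adversaries return anything. After $T$ rounds, the server outputs $\hat\theta$.

The server may be randomized, remember all messages and their senders, and perform unlimited computation. It knows the class parameters and the map $(\theta,x)\mapsto h_\theta(x)$, but not the data distributions.

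**Definition 1 (Minimax error).** $\mathcal R_T^\star$ is the infimum of all $r$ for which some $T$-round server achieves $\mathcal R(\hat\theta)\le r$ with probability at least $2/3$, on every instance in $\mathcal P$ and against every adversary.

The server of [1] iterates $\theta\leftarrow\theta-\mathsf F(a_1,\dots,a_n)/L'$. Its aggregator is $(f,\kappa)$-robust, meaning that for every set $S$ of $m$ inputs with mean $\bar a_S$,
$$\|\mathsf F(a_1,\dots,a_n)-\bar a_S\|^2\le\frac\kappa m\sum_{i\in S}\|a_i-\bar a_S\|^2 .$$
Every such rule has $\kappa\ge f/(n-2f)$ [2].

### 2.2 The Role of the Condition Number

The population gradients satisfy
$$\nabla L_i(\theta)-\nabla\mathcal R(\theta)=2\,\mathbb E\big[J_\theta(X)(\bar h(X)-h_i(X))\big].\tag{2}$$
Misjudging $\bar h$ by $\varepsilon$ thus biases the gradient by up to $2\bar J\varepsilon$. The PL inequality converts this bias into an error of order $\chi\varepsilon^2$. A server that could search the whole parameter space would avoid this amplification. The question is how expensive that search is.

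## 3. Lower Bound

We build a loss with a wide plateau and one narrow exit. The mean honest label tilts the plateau toward the exit, and the adversaries make all possible tilts equally plausible.

The parameter is $\theta=(u,z)\in\mathbb R^k\times\mathbb R^k$. The covariate is $x=(v,\xi)\in\mathbb R^k\times\mathbb R^k$, with $\|v\|=1$ and $\|\xi\|\le1$. Outputs lie in $\mathbb R^k\times\mathbb R^k\times\mathbb R$, and we identify $y\in\mathbb R^k$ with $(y,0,0)$. Call $\theta$ *blind* for $v$ if $\langle u,v\rangle\le\|u\|/4$.

**Lemma 1 (Hard Model).** There is an absolute constant $C_1\ge1$ such that, for every $k\ge2$, some model $h_\theta(x)$ has the following properties.

(a) $\|J_\theta(x)\|\le C_1$ everywhere.

(b) There is a map $h^0_\theta$, independent of $x$, such that $h_\theta(v,\xi)=h_\theta^0$ in a neighborhood of every point that is blind for $v$.

(c) For every $v$ and $y\in\mathbb R^k$, some $\theta$ satisfies $h_\theta(v,\xi)=\xi+y$ for all $\xi$.

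(d) Fix $v$, and let $\xi$ be random with $\mathbb E\xi=\varepsilon v$, where $0<\varepsilon\le1/16$. Then
$$\ell(\theta):=\mathbb E\|h_\theta(v,\xi)-\xi\|^2$$
has minimum $0$, is $C_1$-smooth, and is PL with constant $\varepsilon^2/41$. Moreover, $\ell(0)\le4$, $\ell\ge1$ at blind points, and $\|h_\theta(v,\xi)-\xi\|^2\le6\ell(\theta)$ for every $\xi$.

**Proof sketch.** Near the origin, $h^0$ maps $u$ onto a sphere. Its squared distance to the center is constant, whereas its squared distance to $\varepsilon v$ has slope $2\varepsilon$. Inside the cone of non-blind points, a gate drives the residual to zero. A rotation, which leaves $\ell$ unchanged, makes every label realizable. Appendix B.1 gives the construction and verifies PL on the whole space.

**Discussion of Lemma 1.** A tilt of size $\varepsilon\asymp\chi^{-1/2}$ gives the PL condition on a plateau of height $1$. Concealing $k$ bits of that tilt takes heterogeneity of order $k\varepsilon^2/\alpha$ only. The ratio of height to heterogeneity is therefore of order $\alpha\chi/k$.

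**Theorem 1 (Lower Bound).** For every $\tau\ge1$ and $2\le T\le e^{f/130}$,
$$\mathcal R_T^\star\gtrsim\Big(\rho+\frac{\alpha\chi}{\log T}\Big)\Gamma .$$
The hard instances have no noise, deterministic covariates, and dimensions $O(\log T)$.

*Proof.* See Appendix B.2.

**Discussion of Theorem 1.** The honest gradients are exact, so no sample burn-in helps. The adversaries are also weak: they follow the protocol on fixed labels generated by the same model class.

A typical $\theta_i^\star$ has error $O(\Gamma)$, but the server cannot find one. Assumption 4 concerns only the honest average, and the individual losses need not be PL. The proof also covers protocols that exchange labels, loss values or Jacobians, or that take local steps, provided $T$ counts all points at which the model is evaluated on the data.

## 4. Upper Bound

The lower bound forces the server to guess about $\log T$ bits about who is honest. We now show that such guessing suffices. For an integer $k\ge1$, set
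$$s:=\lceil k/\alpha\rceil,\qquad K:=4^{k+1}\Lambda,\qquad D:=\Lambda^3\sqrt\Gamma/\bar J,\qquad M:=24K\Lambda^{13}.$$

**Committee descent.**

1. *Generate.* Repeat the following $K$ times. Draw a committee of $s$ clients uniformly with replacement. From $0$, take $2\Lambda^2$ gradient steps of size $1/L'$, each using the plain average of the committee's messages over $8\Lambda^2$ rounds. Keep the endpoint as a candidate if its norm is at most $D$.
2. *Score.* For each candidate $\vartheta_l$, spend $M$ rounds at points $U\vartheta_l$, with a fresh uniform $U\in[0,1]$ each time. Let $\hat S_{il}$ be the average of $\langle a_i,\vartheta_l\rangle$ over these rounds.
3. *Select.* Let $\mathsf M_{ll'}$ be a median of the $n$ numbers $\hat S_{il}-\hat S_{il'}$. Output a candidate minimizing $\max_{l'}\mathsf M_{ll'}$, or $0$ if there are no candidates.

**Lemma 2 (Honest Committees).** Conditionally on a committee being entirely honest, its endpoint $\vartheta$ satisfies
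$$\mathbb E\mathcal R(\vartheta)\le(4+2\chi/s)\Gamma,\qquad \mathbb E\|\vartheta\|^2\le D^2/4 .$$

*Proof.* See Appendix C.2.

**Discussion of Lemma 2.** A committee of about $n/f$ clients is honest with constant probability and already matches the bound for robust aggregation. A committee $k$ times larger has $k$ times less bias and is honest with probability at least $4^{-k}/2$.

**Theorem 2 (Convergence Bound).** For every $\tau\ge1$, committee descent uses at most $16^k\Lambda^{16}$ rounds. On every instance in $\mathcal P$ and against every adversary, with probability at least $1-1/\Lambda$,
$$\mathcal R(\hat\theta)\le\Big(124\rho+\frac{40\,\alpha\chi}{k}\Big)\Gamma .$$

*Proof.* See Appendix C.3.

**Discussion of Theorem 2.** Robustness is used only to compare losses, and that comparison does not involve $\chi$. Hence $\chi$ multiplies $f/n$, whereas in [1] it multiplies $\kappa$, which diverges as $f/n\to1/2$. We have not optimized the powers of $\Lambda$.

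**Corollary 1 (Minimax Recovery Error).** For every $\tau\ge1$ and $\Lambda^{32}\le T\le e^{f/130}$,
$$\mathcal R_T^\star\asymp\Big(\frac{n-f}{n-2f}+\frac fn\cdot\frac{\bar J^2}{\mu'\log T}\Big)\Gamma .$$

*Proof.* Combine Theorem 1 with Theorem 2 for $k=\lfloor\frac12\log_{16}T\rfloor$. ∎

**Key Takeaway.** Suppose $f\le n/3$ and $n\ge\chi$. The adversary-free error $O(\Gamma)$ remains attainable, but up to polynomial factors in $\Lambda$ it costs $\exp(\Theta(f\chi/n))$ rounds.

## 5. Extensions

### 5.1 Scalar Outputs and Explicit Models

The hard instance has vector outputs and stores its exit in the covariates. Neither feature is needed for a nearly linear dependence on $\chi$.

**Proposition 1 (Scalar Outputs).** If $\mathcal P$ is restricted to $q=1$, then $\mathcal R_T^\star\gtrsim(\rho+\alpha\chi/\log^2T)\Gamma$ for $2\le T\le e^{f/130}$.

**Proposition 2 (Explicit Models).** Fix $\eta\in(0,1)$. Consider noiseless instances with $f=n/3$ and a known constant covariate. Give the server all $n$ labels and a program that evaluates $h_\theta$ and $J_\theta$ to any requested precision in polynomial time. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized algorithm running in time polynomial in the input size and $\Lambda$ achieves $\mathcal R(\hat\theta)\le\chi^{1-\eta}\Gamma$ with probability $2/3$ on all such instances.

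*Proof.* See Appendices D.1 and D.2.

### 5.2 Time-Varying Adversaries

Time-varying adversarial sets are left open in [1]. We formalize them as follows. All $n$ clients hold valid data, and $\mathcal R$, $\Gamma_{\sf nonlin}$ and $\mathcal P$ are defined by averaging over all of them. In each round, the adversary sees the batches and overwrites up to $f$ messages.

**Theorem 3 (Bias and Burn-in).** In this model, the following statements hold for an absolute constant $c>0$.

(a) For every $T$, $\tau$ and $T$-round server, some instance and adversary force $\mathcal R(\hat\theta)\ge c\,\alpha\chi\Gamma$ with probability at least $3/4$.

(b) Suppose $2\le T\le e^{f/130}$ and $\tau\le c\,\alpha^2\chi/\log T$. For every $T$-round server, some instance with $\Gamma_{\sf nonlin}=\sigma=0$ and some adversary force $\mathcal R(\hat\theta)\ge\mathcal R(0)/4>0$ with probability at least $1/2$.

(c) If $\tau\ge48\kappa\chi$, robust gradient descent from $0$ satisfies
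$$\mathbb E\mathcal R(\theta^{(T)})\le e^{-\mu'T/(2L')}\mathcal R(0)+(2+24\kappa\chi)\Gamma_{\sf nonlin}+\frac{48\kappa\chi q\sigma^2}{\tau}.$$

*Proof.* See Appendix D.3.

**Discussion of Theorem 3.** Part (c) adapts the argument of [1] to this model. When $\kappa=O(f/n)$, part (a) shows that its adversarial bias is optimal up to a constant. When $f/n$ is also constant, part (b) shows that its burn-in is optimal up to $\log T$, even for identical noiseless clients.

## 6. Related Work

**Lower bounds under heterogeneity.** Karimireddy et al. [3] and Allouah et al. [4] prove error floors of order at least $(f/n)G^2/\mu$ under gradient dissimilarity $G$ and strong convexity $\mu$. Shi et al. [5] add query-complexity bounds. Ruan et al. [6] prove tightness under PL for robust SGD with a worst-case aggregator. Tian et al. [7] obtain nearly minimax rates under local strong convexity.

Substituting $G^2\asymp\bar J^2\Gamma$ into these floors suggests that the bound of [1] is tight for all $T$. Theorem 2 shows that it is not: on $\mathcal P$, a lower bound valid for all servers and all $T$ cannot exceed $O(\rho\Gamma)$. For changing adversaries, Karimireddy et al. [8] prove a floor caused by gradient noise. Theorem 3(b) concerns a loss whose gradient noise vanishes at the optimum.

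**Computational barriers.** Statistical-query and low-degree lower bounds are known for robust matrix sensing [9] and ill-conditioned robust linear regression [10]. They concern limited sample sizes, whereas Theorem 1 holds with population gradients. Without adversaries, smooth PL minimization has polynomial oracle complexity, with a matching lower bound [11].

**Techniques.** Hiding a direction from an oracle by concentration is classical [12, 13]. Sampling until a subset is clean is the RANSAC principle [14]. The $1/s$ accuracy of a sampled centroid is used in [15], and median tournaments in [16]. Lemma 3 below is the standard biased-descent argument, as in [17]. Encoding NP witnesses by list-decodable codes follows [18]. The contribution here is a realizable, globally PL regression instance on which these simple algorithmic ideas are optimal.

## 7. Conclusions and Future Work

We determined the minimax recovery error of robust federated nonlinear regression for polynomially to exponentially many rounds. The condition number enters through a search problem, and its contribution decays as $1/\log T$.

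For scalar outputs, our bounds leave a gap between $1/\log T$ and $1/\log^2T$. The exact rate for $T>e^{f/130}$ is also open. Finally, our hard model is purpose-built, and it would be useful to know which common architectures avoid the barrier.

## References

[1] L. F. Toso, J. Anderson, N. Gupta, R. Pinot. On the gradient heterogeneity dynamics of adversarially robust federated regression. arXiv:2609.25705, 2026.

[2] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.

[3] S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.

[4] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. NeurIPS, 2023.

[5] Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.

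[6] B. Ruan, X. Wang, Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.

[7] Y. Tian, M. Li, M. Avella Medina. Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.

[8] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.

[9] S. Li, Y. Cheng, I. Diakonikolas, J. Diakonikolas, R. Ge, S. J. Wright. Robust second-order nonconvex optimization and its application to low rank matrix sensing. arXiv:2403.10547, 2024.

[10] D. Adil, J. Błasiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.

[11] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

[12] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

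[13] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.

[14] M. Fischler, R. Bolles. Random sample consensus. *Communications of the ACM*, 1981.

[15] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG, 1994.

[16] G. Lugosi, S. Mendelson. Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 2020.

[17] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[18] R. Kumar, D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. CCC, 1999.

[19] V. Guruswami, M. Sudan. List decoding algorithms for certain concatenated codes. STOC, 2000.

[20] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

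## Appendix A. Appendix Roadmap

Appendix B constructs the hard model and proves Theorem 1. Appendix C analyzes committee descent. Appendix D proves the extensions.

## Appendix B. Lower Bound

### B.1 Proof of Lemma 1

**Construction.** Define
$$\phi(r):=\begin{cases}3,&0\le r\le1,\\ 3+(r-1)^2/4,&1\le r\le3,\\ r+1,&r\ge3,\end{cases}\qquad b(u):=\sqrt{\phi(\|u\|^2)-\|u\|^2}.$$
Then $0\le\phi'\le1$ and $1\le b\le\sqrt3$. The gradient $\nabla b=(\phi'-1)u/b$ has norm at most $\sqrt3$.

The gate is $g(\gamma):=1-16(\gamma-\frac14)_+^2$ on $[-1,1]$. It is nonincreasing, equals $1$ for $\gamma\le\frac14$, and vanishes at $\frac12$. It also satisfies
$$g\ge0,\quad g+|g'|\ge1\quad(\gamma\le\tfrac12),\qquad\qquad -8\le g<0,\quad |g'|\ge8\quad(\gamma>\tfrac12).$$

Let $\omega$ be a continuously differentiable piecewise cubic function that equals $0$ on $(-\infty,\frac14]$ and $\pi/2$ on $[\frac25,\infty)$. Define the rotation
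$$Q_\beta(y,z,r):=(y\cos\beta+z\sin\beta,\ -y\sin\beta+z\cos\beta,\ r).$$
Finally, put
$$w:=\sqrt{1+\|u\|^2},\qquad \tilde w:=\sqrt{1+\|u\|^2+\|z\|^2},\qquad \gamma:=\frac{\langle u,v\rangle}{w},\qquad \tilde\gamma:=\frac{\langle u,v\rangle}{\tilde w},$$
and
$$h_\theta(v,\xi):=(\xi,0,0)+Q_{\omega(\tilde\gamma)}\big(g(\gamma)(u-\xi),\ z,\ g(\gamma)b(u)\big).\tag{3}$$

**Part (a).** We have $\nabla\gamma=v/w-\gamma u/w^2$, so $\|\nabla\gamma\|\le2/w$. Likewise $\|\nabla\tilde\gamma\|\le2/\tilde w$. Also,
$$\|u-\xi\|^2+b(u)^2\le5w^2.\tag{4}$$
The vector being rotated in (3) therefore has bounded derivative and norm $O(\tilde w)$. The derivative of the rotation is $O(1/\tilde w)$. The product rule gives (a).

**Part (b).** At a blind point, both $\gamma$ and $\tilde\gamma$ are strictly less than $\frac14$. Nearby, $g=1$ and $\omega=0$, so $h_\theta(x)=(u,z,b(u))=:h_\theta^0$.

**Part (c).** Let $v^\perp$ be a unit vector orthogonal to $v$. For large $r$, take $z=y$ and
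$$u=\tfrac r2\,v+\sqrt{\tfrac34r^2-1}\;v^\perp.$$
Then $w=r$, $\gamma=\frac12$ and $\tilde\gamma\ge\frac25$. Hence $h_\theta=(\xi,0,0)+Q_{\pi/2}(0,y,0)=(\xi+y,0,0)$.

**Part (d): values and smoothness.** Rotations preserve norms, so $\ell(\theta)=g(\gamma)^2\Phi(u)+\|z\|^2$, where
$$\Phi(u):=\mathbb E\|u-\xi\|^2+b(u)^2=\phi(\|u\|^2)-2\varepsilon\langle u,v\rangle+\mathbb E\|\xi\|^2 .$$
Since $w^2\le\phi(\|u\|^2)\le3w^2$ and $2\|u\|\le w^2$,
$$\Phi\ge1,\qquad \tfrac{15}{16}w^2\le\Phi\le5w^2,\qquad\text{and hence}\qquad \tfrac12\le\sqrt\Phi/w\le3.\tag{5}$$
Thus $\ell\ge1$ at blind points, and $\ell(0)=3+\mathbb E\|\xi\|^2\le4$. The pointwise residual bound follows from (4) and (5). Part (c) with $y=0$ gives $\min\ell=0$.

The functions $g(\gamma)^2$ and $\Phi$ have locally Lipschitz gradients. Almost everywhere, their derivatives of orders $j=0,1,2$ are $O(w^{-j})$ and $O(w^{2-j})$, respectively. Their product therefore has a Hessian bounded by an absolute constant, which proves smoothness.

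**Part (d): the PL inequality.** Let $\Psi(u):=g(\gamma)\sqrt{\Phi(u)}$. It suffices to show that $\|\nabla\Psi\|\ge\varepsilon/9$ everywhere, because then
$$\|\nabla\ell\|^2=4\Psi^2\|\nabla\Psi\|^2+4\|z\|^2\ge\frac{4\varepsilon^2}{81}\,\ell\ge\frac{2\varepsilon^2}{41}\,\ell .$$
Differentiation gives $\nabla\Psi=c_uu-c_vv$, with
$$c_u=\frac{|g'|\gamma\sqrt\Phi}{w^2}+\frac{g\phi'}{\sqrt\Phi},\qquad c_v=\frac{|g'|\sqrt\Phi}{w}+\frac{g\varepsilon}{\sqrt\Phi}.$$
Consequently,
$$-\langle\nabla\Psi,v\rangle=|g'|(1-\gamma^2)\frac{\sqrt\Phi}{w}+\frac{g\,(\varepsilon-\phi'\gamma w)}{\sqrt\Phi}.\tag{6}$$
We use (5) and $1-\gamma^2\ge1/w^2$ in three cases.

*Case 1: $\gamma\le\frac12$ and $\|u\|\le1$.* Here $\phi'=0$ and $w\le\sqrt2$. So (6) is at least $|g'|/4+g\varepsilon/5\ge\varepsilon/5$.

*Case 2: $\gamma\le\frac12$ and $\|u\|>1$.* Both $c_u$ and $c_v$ are nonnegative, since $g'=0$ for $\gamma\le\frac14$. The cosine of the angle between $u$ and $v$ is $\gamma w/\|u\|\le1/\sqrt2$. Hence
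$$\|\nabla\Psi\|\ge\max\{c_u\|u\|,\,c_v\}/\sqrt2 .$$
If $w\le2$, then $c_v\ge|g'|/2+g\varepsilon/6\ge\varepsilon/6$. If $w>2$, then $\phi'=1$, $c_u\|u\|\ge g/4$ and $c_v\ge|g'|/2$, so the maximum is at least $1/6$. In both cases $\|\nabla\Psi\|\ge\varepsilon/9$.

*Case 3: $\gamma>\frac12$.* If $w\le2$, then (6) is at least $1-8\varepsilon\ge\frac12$. If $w>2$, then $\phi'=1$ and $\gamma w-\varepsilon\ge w/3$, so (6) is at least $4(1-\gamma^2)+|g|/9$. The first term exceeds $1$ when $\gamma\le\frac34$. Otherwise $|g|\ge3$, and the second term is at least $\frac13$. ∎

### B.2 Proof of Theorem 1

**Rescaling.** Set
$$\varepsilon^2:=41C_1^2/\chi .\tag{7}$$
Then $\varepsilon\le1/16$ because $\chi\ge C_0$. For a scale $A>0$, use the model $A\,h_{\bar J\theta/(AC_1)}$ and multiply all labels by $A$.

This model has Jacobian at most $\bar J$. The corresponding loss $A^2\ell(\bar J\theta/(AC_1))$ is $\bar J^2$-smooth and has PL constant $\varepsilon^2\bar J^2/(41C_1^2)=\mu'$. Blindness is unchanged. Whenever $\mathbb E\xi=\varepsilon v$ and $\bar h=A\xi$, Lemma 1 and (1) therefore give Assumptions 2 and 4, together with
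$$\mathcal R(0)\le4A^2+\tfrac12\Gamma_{\sf nonlin},\qquad \mathcal R(\theta)\ge A^2\ \text{ at blind points}.\tag{8}$$
Below, labels are described before multiplication by $A$.

**Instances.** Let $k:=\lceil32\log(4(T+1))\rceil$, so that $k\le130\log T\le f$. Set
$$\nu:=\lfloor f/k\rfloor\ge\frac{f}{2k},\qquad \lambda:=\frac{\varepsilon m}{\nu\sqrt k}.$$
Form $2k$ disjoint groups $\mathcal G_{j,\pm}$ of $\nu$ clients each, for $j\in[k]$. Clients in $\mathcal G_{j,\pm}$ have label $\pm\lambda e_j$, where $e_j$ is the $j$th basis vector. All other clients have label $0$. Among the latter, a fixed set of $f-k\nu$ is adversarial and the rest are honest.

For $v\in\{\pm k^{-1/2}\}^k$, declare $\mathcal G_{j,\operatorname{sign}(v_j)}$ honest and the opposite group adversarial. There are then exactly $f$ adversaries. Every client has covariate $X\equiv(v,\varepsilon v)$ and reports the gradient for its own label. The labels do not depend on $v$.

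By Lemma 1(c), every label is realizable. Assumptions 1 and 3 hold because the data are deterministic. The mean honest label is $\nu\lambda\sqrt k\,v/m=\varepsilon v$, and
$$\Gamma_{\sf nonlin}\le2A^2\frac{k\nu}{m}\lambda^2=\frac{2A^2\varepsilon^2m}{\nu}\le\frac{4A^2\varepsilon^2k}{\alpha}.$$
Choose
$$A^2:=\frac{\alpha\Gamma}{4\varepsilon^2k}=\frac{\alpha\chi\Gamma}{164\,C_1^2k}.\tag{9}$$
Then $\Gamma_{\sf nonlin}\le\Gamma$, and (8) gives $\mathcal R(0)\le\Lambda\Gamma$. So every such instance lies in $\mathcal P$.

**Reference run.** Fix the server's random seed. Run it with all messages computed from the rescaled $h^0$ in place of $h$. Its $T$ queries and its output do not depend on $v$.

For uniform $v$ and fixed $u$, Hoeffding's inequality gives
$$\mathbb P\big(\langle u,v\rangle>\|u\|/4\big)\le e^{-k/32}.$$
Hence all $T+1$ points are blind with probability at least $3/4$. On that event, Lemma 1(b) and induction on the rounds show that the true run equals the reference run.

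Averaging over the seed, some $v$ forces $\mathcal R(\hat\theta)\ge A^2$ with probability at least $3/4$. Thus $\mathcal R_T^\star\gtrsim\alpha\chi\Gamma/\log T$.

**The statistical term.** This is the usual two-point argument, as in [3, 4]. Take the scalar model $h_\theta=\bar J\theta$. Give $f$ clients label $y$, another $f$ clients label $-y$, and the rest label $0$, where $y^2=\rho m\Gamma/(2f)$. Either nonzero group may be the adversarial one, and the messages are the same in both cases.

Both instances have $\Gamma_{\sf nonlin}=\Gamma$ and
$$\mathcal R(\theta)=\bar J^2\theta^2\mp2(f/m)y\bar J\theta+\rho\Gamma/2 .$$
They therefore lie in $\mathcal P$. Every output has error at least $\rho\Gamma/2$ on one of them, so one of them forces this error with probability at least $1/2$. Taking the larger of the two lower bounds proves the theorem. ∎

## Appendix C. Upper Bound

### C.1 Supporting Inequalities

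A single-sample gradient is $2J_\theta(X)(h_\theta(X)-Y)$, and $\mathbb E\|V\|^2\le q\sigma^2$. An honest message at $\theta$ therefore has mean $\nabla L_i(\theta)$ and satisfies
$$\max\big\{\mathbb E\|a_i\|^2,\ \tau\,\mathbb E\|a_i-\nabla L_i(\theta)\|^2\big\}\le4\bar J^2\big(\|h_\theta-h_i\|_X^2+q\sigma^2\big).\tag{10}$$

**Lemma 3 (Inexact Descent).** Let $\theta_0=0$, $\theta_{j+1}=\theta_j-d_j/L'$ and $r_j:=\mathbb E\mathcal R(\theta_j)$. Suppose that, for some $\beta\ge0$ and all $j$,
$$\mathbb E\|d_j-\nabla\mathcal R(\theta_j)\|^2\le\mu'(r_j+\beta).$$
Then $r_j\le e^{-j\mu'/(2L')}\mathcal R(0)+2\Gamma_{\sf nonlin}+\beta$.

*Proof.* Smoothness gives
$$\mathcal R(\theta_{j+1})\le\mathcal R(\theta_j)-\frac{\|\nabla\mathcal R(\theta_j)\|^2}{2L'}+\frac{\|d_j-\nabla\mathcal R(\theta_j)\|^2}{2L'} .$$
The PL condition gives $\|\nabla\mathcal R\|^2\ge2\mu'(\mathcal R-\Gamma_{\sf nonlin})$. Hence $r_{j+1}\le r_j-\frac{\mu'}{2L'}(r_j-2\Gamma_{\sf nonlin}-\beta)$. Iterating proves the claim. ∎

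### C.2 Proof of Lemma 2

Under the conditioning, the committee members are independent and uniform on $\mathcal H$. By (1), their mean function $h_S$ satisfies $\mathbb E\|h_S-\bar h\|_X^2\le\Gamma/(2s)$.

Let $d_j$ be the averaged message at step $j$. Given the committee and $\theta_j$, equation (2) bounds its bias relative to $\nabla\mathcal R(\theta_j)$ by $2\bar J\|h_S-\bar h\|_X$. We also have
$$\|h_\theta-h_i\|_X^2\le2\mathcal R(\theta)+2\|h_i-\bar h\|_X^2.$$
Averaged over the committee, the right side of (10) thus has expectation at most $8\bar J^2(r_j+\Lambda\Gamma)$.

Use independence across the $8\Lambda^2$ rounds and Jensen's inequality across the members, who may repeat. This gives
$$\mathbb E\|d_j-\nabla\mathcal R(\theta_j)\|^2\le\frac{2\bar J^2\Gamma}{s}+\frac{\bar J^2(r_j+\Lambda\Gamma)}{\Lambda^2}\le\mu'\Big(r_j+\Gamma+\frac{2\chi\Gamma}{s}\Big),$$
where the last step uses $\chi\le\Lambda$. Lemma 3 yields
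$$r_j\le e^{-j/(2\Lambda)}\Lambda\Gamma+(3+2\chi/s)\Gamma .$$
Taking $j=2\Lambda^2$ proves the first claim.

For every $j$, the same bound gives $r_j\le5\Lambda\Gamma$. Hence $\mathbb E\|d_j\|^2\le48\bar J^2\Lambda\Gamma$ by (10). Since $L'\ge2\bar J^2$ and $\Lambda\ge2C_0$,
$$\mathbb E\|\vartheta\|^2\le\frac{(2\Lambda^2)^2\cdot48\bar J^2\Lambda\Gamma}{L'^2}\le\frac{48\Lambda^5\Gamma}{\bar J^2}\le\frac{D^2}{4}.\qquad∎$$

### C.3 Proof of Theorem 2

**Rounds.** The total is at most
$$K(16\Lambda^4+M)\le25K^2\Lambda^{13}=400\cdot16^k\Lambda^{15}\le16^k\Lambda^{16}.$$

**A good candidate exists.** Since $1-\alpha\ge4^{-\alpha}$ on $[0,\frac12]$, a committee is honest with probability at least $4^{-k}/2$. In that case, Lemma 2 and Markov's inequality show that, with probability at least $1/2$, its endpoint is kept and has error at most $(16+8\alpha\chi/k)\Gamma$.

This success event depends only on that committee and on the honest batches in its rounds. The $K$ success events are therefore independent. Except with probability $e^{-\Lambda}\le1/(2\Lambda)$, the best candidate has error
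$$R_*\le(16+8\alpha\chi/k)\Gamma.\tag{11}$$

**The honest scores are accurate.** Condition on the candidates. Integrating the gradient along the segment from $0$ to $\vartheta_l$ shows that, for honest $i$, the score $\hat S_{il}$ has mean $S_{il}:=L_i(\vartheta_l)-L_i(0)$.

For $\|\theta\|\le D$,
$$\mathcal R(\theta)+q\sigma^2\le2\mathcal R(0)+2\bar J^2D^2+\Lambda\Gamma\le3\Lambda^6\Gamma .$$
By (10), the honest average of $\mathbb E(\hat S_{il}-S_{il})^2$ is at most $12\Lambda^{12}\Gamma^2/M$. By Markov's inequality, except with probability $1/(2\Lambda)$,
$$\sum_l\frac1m\sum_{i\in\mathcal H}(\hat S_{il}-S_{il})^2\le\Gamma^2.\tag{12}$$

**The medians are accurate.** Assume (11) and (12), and write $R_l:=\mathcal R(\vartheta_l)$. Expanding squares gives
$$S_{il}-S_{il'}-(R_l-R_{l'})=-2\langle h_i-\bar h,\ h_{\vartheta_l}-h_{\vartheta_{l'}}\rangle_X .$$
By (1), $\|h_{\vartheta_l}-h_{\vartheta_{l'}}\|_X^2\le2(R_l+R_{l'})$. Cauchy–Schwarz and (12) then give
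$$\frac1m\sum_{i\in\mathcal H}\big(\hat S_{il}-\hat S_{il'}-(R_l-R_{l'})\big)^2\le8\Gamma(R_l+R_{l'})+4\Gamma^2 .$$
At least $n/2-f=m/(2\rho)$ honest values are at least as far from $R_l-R_{l'}$ as the median is. Hence
$$|\mathsf M_{ll'}-(R_l-R_{l'})|\le\sqrt{16\rho\Gamma(R_l+R_{l'})+8\rho\Gamma^2}\le\tfrac12(R_l+R_{l'})+11\rho\Gamma .$$

**The winner is good.** Let $\hat l$ be the selected index and $*$ the best one. Since $R_{l'}\ge R_*$ for every $l'$,
$$\tfrac12R_{\hat l}-\tfrac32R_*-11\rho\Gamma\le\mathsf M_{\hat l*}\le\max_{l'}\mathsf M_{\hat ll'}\le\max_{l'}\mathsf M_{*l'}\le R_*+11\rho\Gamma .$$
Thus $R_{\hat l}\le5R_*+44\rho\Gamma$. Substituting (11) and using $\rho\ge1$ completes the proof. ∎

## Appendix D. Extensions

### D.1 Proof of Proposition 1

The two-point instance of Appendix B.2 is scalar and gives the term $\rho\Gamma$. Let $k$ be as in that appendix. If $\chi<3kC_0$, this term already dominates the claimed bound up to a constant.

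Otherwise, append a uniform vector $\zeta\in\{\pm1\}^{2k+1}$ to the covariate. Replace every prediction and label by its inner product with $\zeta$. All $\|\cdot\|_X$ distances are preserved. Each signed residual is a Rademacher sum, so Assumption 3 holds with an absolute constant.

The Jacobian bound becomes $C_1\sqrt{3k}$. Use this value in place of $C_1$ in the rescaling, in (7) and in (9). Then $\varepsilon\le1/16$ still holds, and $A^2\asymp\alpha\chi\Gamma/k^2$. The draws of $\zeta$ are independent of $v$, so the reference-run argument applies after conditioning on them. ∎

### D.2 Proof of Proposition 2

We use two published results.

- *List-decodable codes [19].* There is a polynomial-time injective encoding $\mathrm{Enc}:\{0,1\}^N\to\{\pm1\}^k$ with $k=\mathrm{poly}(N)$ and the following property. Given a word in $\{\pm1\}^k$, one can list in polynomial time all messages whose encoding has inner product at least $k/64$ with it.
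- *Unique satisfiability [20].* Suppose a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every Boolean formula that has exactly one. Then $\mathsf{NP}=\mathsf{RP}$.

Take a formula with a unique satisfying assignment $x^\star$, and set $v:=\mathrm{Enc}(x^\star)/\sqrt k$.

**Every non-blind point reveals $x^\star$.** Given $u$ and a threshold $r\ge0$, form two words. Both keep $\operatorname{sign}(u_j)$ where $|u_j|>r$. One fills the remaining positions with $+1$, and the other with $-1$. As $r$ varies, at most $2(k+1)$ words arise.

The inner products of these two words with $\mathrm{Enc}(x^\star)$ average to
$$I(r):=\sum_{j:\,|u_j|>r}\operatorname{sign}(u_j)\sqrt k\,v_j .$$
Suppose every word has inner product less than $k/64$. Then $I(r)\le\min\{k/64,\|u\|^2/r^2\}$, and
$$\sqrt k\,\langle u,v\rangle=\int_0^\infty I(r)\,dr\le\frac{\sqrt k\,\|u\|}{4}.$$
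So the point is blind. At any non-blind point, list decoding these words and testing the results against the formula therefore finds $x^\star$.

**Reduction.** From the formula alone, write a program that runs this decoder on its input $\theta$. If it finds $x^\star$, it computes $v$ and evaluates (3) and its Jacobian at $(v,\varepsilon v)$. Otherwise the point is blind, and it evaluates $h^0$ and its Jacobian. By Lemma 1(b), this program computes $h_\theta(v,\varepsilon v)$ at every $\theta$. It runs in polynomial time and needs no covariate.

Use the rescaling and labels of Appendix B.2 with this $k$ and
$$f=k,\quad n=3k,\quad \bar J=\Gamma=1,\quad L'=2,\quad \chi=\lceil(C_0k)^{1/\eta}\rceil,\quad \Lambda=2\chi .$$
The labels do not depend on $x^\star$, and $\Lambda$ is polynomial in $N$. By (9), $A^2>\chi^{1-\eta}\Gamma$. By (8), any output with error at most $\chi^{1-\eta}\Gamma$ is non-blind. Decoding it finds $x^\star$, which implies $\mathsf{NP}=\mathsf{RP}$. ∎

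### D.3 Proof of Theorem 3

For (a) and (b), use the rescaled model of Appendix B.2 with the same $k$, and draw $v$ uniformly from $\{\pm k^{-1/2}\}^k$.

**Part (a).** Let $X\equiv(v,\varepsilon v)$. Give a fixed set of $f$ clients label $\varepsilon v/\alpha$, and give the others label $0$. The mean label is $\varepsilon v$, and $\Gamma_{\sf nonlin}\le2A^2\varepsilon^2/\alpha$. With $A^2=\alpha\Gamma/(2\varepsilon^2)\asymp\alpha\chi\Gamma$, the instance lies in $\mathcal P$.

The adversary replaces the messages of these $f$ clients by gradients for label $0$. The reference run is again independent of $v$, and the condition $k\le f$ is no longer needed. The output is blind with probability at least $3/4$, so (8) proves the claim.

**Part (b).** For small enough $c$, the hypothesis and (7) give $\tau k\varepsilon^2\le\alpha^2/32$. In particular $\varepsilon\sqrt k\le1$. Let $X=(v,\xi)$, where
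$$\mathbb P(\xi=\pm e_j)=\frac{1\pm\varepsilon kv_j}{2k},$$
so that $\mathbb E\xi=\varepsilon v$. Give every client the label $\xi$. By Lemma 1(c), this is realizable with $\Gamma_{\sf nonlin}=\sigma=0$. Assumption 3 follows from the last bound in Lemma 1(d). With $A^2=\Lambda\Gamma/4$, the instance lies in $\mathcal P$.

The chi-square divergence of $\xi$ from the uniform law on $\{\pm e_j:j\in[k]\}$ is $k\varepsilon^2$, which also bounds the Kullback–Leibler divergence. By Pinsker's inequality, a batch is within total variation distance $\sqrt{\tau k\varepsilon^2/2}\le\alpha/8$ of a uniform batch.

The adversary couples each true batch maximally with a uniform batch, independently across clients and rounds. Where they differ, it substitutes the gradient of the uniform batch, as long as its budget allows. In one round, the budget is exceeded with probability at most
$$\binom nf(\alpha/8)^f\le(e/8)^f\le e^{-f}.$$
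Over all rounds, this probability is at most $Te^{-f}\le1/4$.

The uniform batches are independent of $v$. The reference run that uses them and $h^0$ is therefore entirely blind with probability at least $3/4$. With probability at least $1/2$, it is blind and equals the true run. On that event, (8) gives $\mathcal R(\hat\theta)\ge A^2\ge\mathcal R(0)/4$. Averaging selects a fixed $v$ with this property.

**Part (c).** Condition on the current iterate $\theta$. Let $a_1,\dots,a_n$ be the messages before corruption, with mean $\bar a$, and put
$$W:=\frac1n\sum_{i=1}^n\|a_i-\nabla\mathcal R(\theta)\|^2 .$$
Let $S$ be a set of $m$ messages that are not overwritten. Robustness, Cauchy–Schwarz and independence give, respectively,
$$\|\mathsf F-\bar a_S\|^2\le2\kappa W,\qquad \|\bar a_S-\bar a\|^2\le\frac fmW,\qquad \mathbb E\|\bar a-\nabla\mathcal R(\theta)\|^2\le\frac{\mathbb EW}{n}.$$
Since $\kappa\ge f/m\ge1/n$, we obtain $\mathbb E\|\mathsf F-\nabla\mathcal R(\theta)\|^2\le12\kappa\,\mathbb EW$. By (1), (2) and (10),
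$$\mathbb EW\le2\bar J^2\Gamma_{\sf nonlin}+\frac{4\bar J^2(\mathcal R(\theta)+q\sigma^2)}{\tau}.$$
For $\tau\ge48\kappa\chi$, Lemma 3 therefore applies with $\beta=24\kappa\chi\Gamma_{\sf nonlin}+48\kappa\chi q\sigma^2/\tau$, which gives the stated bound. ∎
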